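# Anchored Densest Subhypergraphs: Strong Locality Without Submodularity

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm for a seeded hypergraph problem is strongly local if the number of probes it makes to the hypergraph is bounded in terms of the seeds alone. Huang, Gleich and Veldt found the threshold at which the anchored densest subhypergraph problem becomes strongly local, and proposed a wider study of localized objectives. We classify all anchored density objectives built from a fixed finite family of cardinality-based hyperedge penalties, with vertex weights, multiplicities and anchors allowed, and with optimum density at least one. A strongly local exact algorithm exists if and only if either all penalties are nondecreasing, or all are nonnegative and positive on every proper split. In these cases polynomially many probes suffice, even when the objective is NP-hard. If degrees are bounded by the seed parameter $k$, there are exactly four regimes: $k^{O(1)}$, $k^{\Theta(\log k)}$, $2^{k^{\Theta(1)}}$, and unbounded. All lower bounds are unconditional and hold for randomized algorithms.

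Our main tool is a deterministic local algorithm that finds a single region around the seeds. Every set of volume at most $\nu$ and boundary weight at most $F$ can be trimmed into this region without losing a seed and without increasing any cut function of spread at most $\alpha$, submodular or not. In rank $r$, the volume of the region is at most $\nu(F+1)^{O(\alpha\log r)}$ times that of the seeds. For $\alpha\ge2$ and $r\ge3$, this exponent is optimal up to a constant factor.

## 1 Introduction

Many tasks in network analysis start from a few vertices of interest and ask for the best cluster near them. The cluster may be judged by its cut [2, 17, 20] or by its density [4, 9]. When the network is very large, one wants to find and certify the answer while reading only a part whose size depends on the seeds.

The difficulty is that a small answer need not be easy to find. A connected set of $k$ vertices can reach distance $k-1$ from a seed, and the ball of that radius can be exponentially large. Known exact methods avoid this by solving a maximum flow problem and expanding a vertex only after its arc to the sink is saturated [4, 9, 17, 18, 20]. This argument needs the objective to reduce to minimum cuts, and in particular it needs submodularity. Many hyperedge penalties are not submodular [19].

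Huang, Gleich and Veldt [9] asked when a strongly local algorithm is possible at all. For their anchored densest subhypergraph objective, they gave one when the locality parameter is at least 1 and ruled one out below 1. They left the wider space of localized objectives for future work. Two questions arise. Which objectives are strongly local? Is submodularity the reason that polynomial exploration suffices?

In this paper we answer the first question for cardinality-based penalties, and we show that the answer to the second is no. Our main technical result is a trimming theorem (Theorem 1). It uses minimum cuts to localize objectives that are not themselves minimum cut problems. The algorithm never evaluates the objective. It needs only one weight per hyperedge and a bound $\alpha$ on how much the cost of splitting a hyperedge can vary. For fixed $\alpha$ and fixed rank it runs in time polynomial in the local parameters. We also show that the exponent has the right order (Theorem 2).

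We then prove a dichotomy (Theorem 3). For every finite family of cardinality-based penalties, either no strongly local algorithm exists, or every instance reduces in polynomial local time to an equivalent instance of polynomial size. In the second case, any exact or approximate global solver can be run on the reduced instance with its guarantee intact. Some of the impossibility results rely on vertices of very high degree, so we also classify the problem under a degree bound (Theorem 4). There we find exactly one regime between polynomial and exponential, namely $k^{\Theta(\log k)}$.

The classifications measure probes. Solving the reduced instance can be NP-hard, and we do not claim polynomial total time for non-submodular objectives.

## 2 Preliminaries and Related Work

Let $\mathcal H=(V,\mathcal E)$ be a hypergraph whose hyperedges are distinct sets with between $2$ and $r$ vertices. Let $\deg(v)$ be the number of hyperedges containing $v$. To account for isolated vertices we use
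$$\operatorname{Vol}(S)=\sum_{v\in S}(1+\deg(v)).$$
A set $S$ *cuts* $e$ if it meets $e$ and does not contain it. We write $\partial S$ for the set of hyperedges cut by $S$. A weight function applied to a set denotes the sum over that set.

Algorithms access the input by *probes*. A probe at $v$ returns the degree and weight of $v$. A probe at $(v,i)$ returns the $i$th hyperedge containing $v$, with its vertex list and associated data. Reading and comparing input numbers takes unit time. A randomized algorithm must be correct with probability at least $2/3$, and we count its probes in the worst case.

### 2.1 Hypergraph Cuts and Spread

Following [19], a cut function has the form $\operatorname{cut}(S)=\sum_e w_e(S\cap e)$ for splitting functions $w_e:2^e\to\mathbb R$. Fix integer weights $c_e\ge0$. The cut function has *spread at most $\alpha$ relative to $c$* if, for every $e$,
$$w_e(\emptyset)=0,\qquad w_e(e)\ge0,\qquad c_e\le w_e(Y)\le\alpha c_e\quad\text{for }\emptyset\ne Y\subsetneq e.$$
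We borrow the term from Kenneth and Krauthgamer [12]. We do not assume that $w_e$ is submodular, symmetric or cardinality-based.

For $B\subseteq S$, define
$$\operatorname{out}_S(B)=c(\{e\in\partial S: e\cap S\subseteq B\}),\qquad \operatorname{link}_S(B)=c(\{e: e\text{ meets both }B\text{ and }S\setminus B\}).$$

**Lemma 1.** *If $\operatorname{out}_S(B)\ge\alpha\operatorname{link}_S(B)$, then $\operatorname{cut}(S\setminus B)\le\operatorname{cut}(S)$ for every cut function of spread at most $\alpha$ relative to $c$.*

*Proof.* Delete $B$ from $S$. A hyperedge that misses $B$ keeps its cost. A hyperedge that meets $B$ but not $S\setminus B$ now costs zero. Before, it cost at least $c_e$ if it was in $\partial S$, and at least zero otherwise. A hyperedge that meets both sets is cut by $S\setminus B$, so its cost rises by at most $\alpha c_e$. ∎

### 2.2 Related Work

Flow-based improvement of a seed set was studied by Andersen and Lang [2]. It was made strongly local by Orecchia and Zhu [17] and by Veldt, Gleich and Mahoney [20], and was extended to submodular cardinality-based hypergraph cuts in [18]. Dai, Qiao and Chang [4] introduced the anchored densest subgraph problem, which [9] generalizes. We use the local minimum cut routine from this line of work as a subroutine. For the particular objectives in those papers, their bounds are better than our general one. Local approximation of dense subgraphs from a single vertex is a different problem [1, 10].

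The Boolean valued constraint dichotomy of Cohen et al. [3] concerns global running time. Marx [15] and Kratsch and Wahlström [13] classify the parameterized complexity and kernelization of hard constraints when the whole input can be read. To our knowledge, seeded objectives have not previously been classified by their probe complexity.

Our trimming algorithm builds a chain of tight sets, as in Fujishige's lexicographically optimal bases [7]. Its changing prices are related in spirit to capacity releasing diffusion [21] and to $p$-norm flow diffusion for large $p$ [6]. Its guarantee resembles the bound of Karger and Stein on near-minimum cuts [11], local random contraction [16], and cut covering [14]. It differs in treating non-submodular costs, with no connectivity assumption.

## 3 General Anchored Density Objectives

A *penalty* of arity $s\ge2$ is a function $w:\{0,\dots,s\}\to\mathbb Z$ with $w(0)=0$ that is not identically zero. Fix a finite family $\Gamma$ of penalties. Constants in asymptotic statements about the following problem may depend on $\Gamma$.

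**Problem 1 (ADS($\Gamma$)).** Each hyperedge $e$ has a positive integer multiplicity $\mu_e$ and a penalty $w^e\in\Gamma$ of arity $|e|$. We are given seeds $R\subseteq V$ and anchors $A\subseteq R$. Vertices have integer weights $\pi$, with $\pi(v)\le0$ for $v\notin R$. We are also given an integer
$$k\ge\operatorname{Vol}(R)+\sum_{v\in R}\max\{\pi(v),0\}.$$
Find a nonempty $S\supseteq A$ maximizing the density $f(S)/|S|$, where
$$f(S)=\pi(S)-\sum_{e\in\mathcal E}\mu_e\,w^e(|S\cap e|),$$
under the promise that the maximum is at least 1.

An algorithm is *strongly local* if its number of probes is bounded by a function of $k$. Anchors are part of the original formulation [4], and vertex weights appear in [9]. The promise plays the role of the assumption in [9] that the seed set has density $\Omega(1)$. Our lower bounds make use of anchors, vertex weights and multiplicities.

Let $e[S]$ be the number of hyperedges inside $S$. The numerator of the objective in [9] is
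$$e[S]-\frac\varepsilon2\sum_{v\in S\setminus R}\deg(v)=\frac\varepsilon2\sum_{v\in S\cap R}\deg(v)-\sum_e\Big(\frac\varepsilon2|S\cap e|-\mathbf 1_{e\subseteq S}\Big).$$
For fixed rational $\varepsilon$ and bounded rank, this is a case of Problem 1 after scaling.

Table 1 names the types of penalty that we need. Every penalty has a type, and the only overlap is between monotone and cut-like.

**Table 1.** Types of penalty, with examples written as $(w(0),w(1),\dots)$.

| Type | Definition | Example |
|---|---|---|
| negative | takes a negative value | $(0,1,-1)$ |
| monotone | nondecreasing | $(0,0,1)$ |
| cut-like | nonnegative, and $w(i)>0$ for $0<i<s$ | $(0,1,3,1,0)$ |
| delayed | none of the above, and its zeros form an interval | $(0,0,2,1)$ |
| gapped | none of the above | $(0,1,0,1)$ |

The arity-two penalty of [9] is proportional to $(0,\varepsilon/2,\varepsilon-1)$. It is cut-like for $\varepsilon\ge1$ and negative for $\varepsilon<1$, which agrees with the threshold found there.

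Cut-like penalties can be computationally hard. The penalty $(0,1,3)$ is a linear term plus a charge for taking both ends of an edge, so with $R=V$ it encodes maximum independent set.

**Lemma 2.** *Suppose that no penalty is negative and that $S$ is optimal. Then $|S|\le k$, the total hyperedge cost of $S$ is at most $k$, and $f(S')<f(S)$ whenever $A\subseteq S'\subsetneq S$.*

*Proof.* The first two claims follow from $|S|\le f(S)\le\pi(S)\le k$. If $d^*\ge1$ is the optimum, then $f(S')\le d^*|S'|<d^*|S|=f(S)$. This includes the case $S'=\emptyset$. ∎

## 4 A Strongly Local Trimming Algorithm

**Theorem 1.** *Let $\mathcal H$ have rank at most $r$ and integer weights $c_e\ge0$. Given a nonempty set $R$ and positive integers $\alpha,F,\nu$, a deterministic algorithm finds a set $N\supseteq R$ with*
$$\operatorname{Vol}(N)\le M:=5\alpha\nu r\,(F+1)^{1+12\alpha\ln r}\operatorname{Vol}(R)$$
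*in time polynomial in $M$, such that the following holds. For every $S$ with $\operatorname{Vol}(S)\le\nu$ and $c(\partial S)\le F$, there is a set $S'$ with*
$$S\cap R\subseteq S'\subseteq S\cap N$$
*such that $\operatorname{cut}(S')\le\operatorname{cut}(S)$ for every cut function of spread at most $\alpha$ relative to $c$.*

We begin with the intuition. A minimum cut around $R$ stops at a bottleneck, but a set that is good for a different cut function may pass through it. We therefore lower the price of all hyperedges not yet reached, just enough for the cut to advance. Hyperedges already reached keep their prices. The value of the cut stays constant, and this bounds the volume. Now consider a set $S$ that cannot be trimmed. Each time the price falls by a factor $r$, the algorithm reaches, on average, an $\Omega(1/\alpha)$ fraction of the remaining boundary of $S$. After $O(\alpha\log F)$ such steps it has reached all of $S$.

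### 4.1 The Algorithm

Replace each $c_e$ by $\min\{c_e,F+1\}$. We use these capped weights until the end of Section 4.2. Set
$$L=\lfloor12\alpha\ln(F+1)\rfloor+1,\qquad \sigma=\frac{r^{-L}}{2\alpha\nu},\qquad \Lambda=2(F+1)\operatorname{Vol}(R).$$
For $Y\subseteq V$, let
$$h_e(Y)=\begin{cases}1+|e\setminus Y|/r&\text{if }Y\text{ cuts }e,\\0&\text{otherwise.}\end{cases}$$
This is a concave function of $|Y\cap e|$, so it is submodular. Also $0\le h_e<2$. For *prices* $\lambda_e\ge0$, define the submodular function
$$\Phi_\lambda(Y)=\sum_e\lambda_ec_eh_e(Y)+\sigma\operatorname{Vol}(Y\setminus R).\tag{1}$$

**Algorithm 1 (Falling prices).**

1. Set $\theta_0=1$. With all prices equal to 1, let $X_0$ minimize (1) over the supersets of $R$. Freeze the price of every hyperedge meeting $X_0$ at 1.
2. For $t=1,2,\dots$:
   - Let $\Phi^t_\theta$ be (1) with all unfrozen prices equal to $\theta$.
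   - Let $\theta_t$ be the least $\theta\ge0$ for which $X_{t-1}$ minimizes $\Phi^t_\theta$ over its supersets.
   - If $\theta_t=0$, return $N=X_{t-1}$.
   - Otherwise choose $X_t\supsetneq X_{t-1}$ with $\Phi^t_{\theta_t}(X_t)=\Phi^t_{\theta_t}(X_{t-1})$. Freeze the price of every unfrozen hyperedge meeting $X_t$ at $\theta_t$.

The steps are well defined. By the previous step, $X_{t-1}$ minimizes $\Phi^t_{\theta_{t-1}}$ over its supersets, so $\theta_t\le\theta_{t-1}$. The value $\Phi^t_\theta(X_{t-1})$ does not depend on $\theta$, and every other value is affine and nondecreasing in $\theta$. Hence, if $\theta_t>0$, some strict superset ties with $X_{t-1}$ at $\theta_t$.

Let $N=X_T$. Let $\lambda_e$ be the frozen price of $e$, or zero if $e$ misses $N$, and write $\Phi=\Phi_\lambda$. The next lemma shows that all sets of the chain are minimum cuts for this one function.

**Lemma 3.** *We have $\Phi(Y)\ge\Phi(X_s)$ for all $0\le s\le T$ and $Y\supseteq X_s$. Moreover $\Phi(X_s)\le\Lambda$ and $\operatorname{Vol}(N)\le M$.*

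*Proof.* Put $X_{T+1}=V$ and recall that $\theta_{T+1}=0$. Suppose $X_{t-1}\subseteq Z\subseteq X_t$ with $1\le t\le T+1$. Every hyperedge meeting $Z$ has the same price in $\Phi$ as in $\Phi^t_{\theta_t}$. Thus $\Phi(Z)\ge\Phi(X_{t-1})$, with equality when $Z=X_t$ and $t\le T$. By submodularity,
$$\Phi(Y)-\Phi(X_s)=\sum_{t=s+1}^{T+1}\big[\Phi(Y\cap X_t)-\Phi(Y\cap X_{t-1})\big]\ge\sum_{t=s+1}^{T+1}\big[\Phi((Y\cap X_t)\cup X_{t-1})-\Phi(X_{t-1})\big]\ge0.$$
Next, $\Phi(X_s)=\Phi(X_0)\le\Phi(R)\le\Lambda$. Therefore
$$\operatorname{Vol}(N\setminus R)\le\Lambda/\sigma=4\alpha\nu(F+1)r^L\operatorname{Vol}(R).$$
Since $r^L\le r(F+1)^{12\alpha\ln r}$, the volume bound follows. ∎

Appendix A shows how to run Algorithm 1 in time polynomial in $M$.

### 4.2 Proof of the Trimming Property

If $S\subseteq N$, take $S'=S$. Assume from now on that $S\not\subseteq N$.

For $i\ge0$, let $\tau_i=r^{-i}$, and let $Z_i$ be the last set $X_t$ with $\theta_t\ge\tau_i$. Because the $\theta_t$ are nonincreasing, a hyperedge $e$ meets $Z_i$ exactly when $\lambda_e\ge\tau_i$. Put $B_i=S\setminus Z_i$, so that $S\setminus N\subseteq B_i\subseteq S\setminus R$.

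We claim that $\operatorname{out}_S(B_i)\ge\alpha\operatorname{link}_S(B_i)$ for some $1\le i\le L$. Suppose not. Define
$$D_i=1+c(\{e\in\partial S:\lambda_e<\tau_i\}),\qquad\text{so that}\qquad F+1\ge D_0\ge D_1\ge\dots\ge1.$$
Each hyperedge counted in $D_i$ misses $Z_i$, so it is counted in $\operatorname{out}_S(B_i)$. By integrality,
$$D_i\le\operatorname{out}_S(B_i)+1\le\alpha\operatorname{link}_S(B_i)\qquad(1\le i\le L).\tag{2}$$

Fix such an $i$, and consider the change in $\Phi$ when $Z_i$ is replaced by $Z_i\cup S$.

- The volume term rises by at most $\sigma\nu$.
- A hyperedge that misses $Z_i$ contributes only if it lies in $\partial S$, and then it contributes at most $2\lambda_ec_e$. Grouping these hyperedges by price, their total is at most $2\sum_{s\ge0}\tau_{i+s}(D_{i+s}-D_{i+s+1})$.
- For a hyperedge that meets $Z_i$, the value $h_e$ does not rise. Every hyperedge counted in $\operatorname{link}_S(B_i)$ meets both $Z_i$ and $B_i$. Its value $h_e$ falls by at least $1/r$, and by at least 1 if $e\subseteq S$. So its term falls by at least $\tau_ic_e$, unless $e\in\partial S$ and $\tau_i\le\lambda_e<\tau_{i-1}$. These exceptions have total weight at most $D_{i-1}-D_i$.

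By Lemma 3 the total change is nonnegative. Together with (2), this gives
$$\tau_i\Big(\frac{D_i}{\alpha}-(D_{i-1}-D_i)\Big)\le\sigma\nu+2\sum_{s\ge0}\tau_{i+s}(D_{i+s}-D_{i+s+1}).$$
We have $\sigma\nu=\tau_L/(2\alpha)\le\tau_iD_i/(2\alpha)$. Divide by $\tau_iD_i$, and use $r\ge2$ and $D_{i+s}\le D_i$, to obtain
$$\frac1{2\alpha}\le\frac{D_{i-1}-D_i}{D_i}+2\sum_{s\ge0}2^{-s}\,\frac{D_{i+s}-D_{i+s+1}}{D_{i+s}}.\tag{3}$$

Let $x_i=\ln(D_{i-1}/D_i)\ge0$, so that $\sum_{i\ge1}x_i\le\ln(F+1)$. The fraction inside the sum in (3) equals $1-\exp(-x_{i+s+1})$, which is at most $x_{i+s+1}$. The first fraction on the right equals $\exp(x_i)-1$, which is at most $2x_i$ when $x_i\le1$. Hence
$$\frac1{4\alpha}\le x_i+\sum_{s\ge0}2^{-s}x_{i+s+1}.$$
This inequality also holds trivially when $x_i>1$. Summing over $i=1,\dots,L$ gives $L/(4\alpha)\le3\ln(F+1)$, contrary to the choice of $L$. The claim follows.

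For the resulting set $B_i$ we have $\operatorname{link}_S(B_i)\le\operatorname{out}_S(B_i)\le F$. Thus capping changed no hyperedge counted in either quantity, and the claimed inequality holds for the original weights too. By Lemma 1, the set $S'=S\setminus B_i$ is as required. ∎

### 4.3 Consequences and Sharpness

Theorem 1 applies to more than density objectives.

**Corollary 1.** *Let $\mathcal F$ be a family of sets that is closed under deleting non-seeds, and let $g$ be a set function that does not increase under such deletions. Let $\operatorname{cut}$ have spread at most $\alpha$ relative to $c$. If $\operatorname{cut}+g$ has a minimizer $S$ over $\mathcal F$ with $\operatorname{Vol}(S)\le\nu$ and $c(\partial S)\le F$, then it has a minimizer inside $N$.*

*Proof.* The set $S'$ of Theorem 1 lies in $\mathcal F$ and is no worse than $S$. ∎

For example, consider the unbalanced cut problem [8] in a simple graph. It asks whether a given vertex lies in a set with at most $p$ vertices and at most $F$ cut edges. Any such set has volume at most $p^2+F$. Taking $\alpha=1$ and $r=2$ confines the search to $(p+F)^{O(1)}$ vertices, which are found locally.

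The exponent in Theorem 1 cannot be improved by more than a constant factor.

**Theorem 2.** *Fix integers $\alpha\ge2$ and $r\ge3$, and let $\gamma=\frac12(\alpha-1)\ln(r-1)$. For all large $k$, there is a weighted $r$-uniform hypergraph with $\operatorname{Vol}(R)=2$ in which every set $N$ with the trimming property for $F=k$ and a suitable $\nu=O(\log k)$ has $\Omega(k^\gamma)$ vertices. Moreover, ADS($\{w\}$) requires $\Omega(k^\gamma)$ probes for the cut-like penalty $w=(0,\alpha,1,\dots,1)$ of arity $r$.*

The proof is in Appendix B.1.

## 5 Classification of Strongly Local Objectives

### 5.1 A Dichotomy

**Theorem 3.** *Let $\Gamma$ be a finite family of penalties.*

1. *Suppose all penalties in $\Gamma$ are monotone, or all are cut-like. Then a deterministic algorithm running in time $k^{O(1)}$ produces an instance of ADS($\Gamma$) with $k^{O(1)}$ vertices and hyperedges and the same optimal sets. Every set of positive density in the new instance has the same density in the original.*
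2. *In every other case, ADS($\Gamma$) has no strongly local algorithm, even a randomized one.*

*Proof.* We prove part 1 here and part 2 in Appendix B.2. We first find a set $N$ that contains every optimal set $S$.

If all penalties are monotone, then $f(S\cap R)\ge f(S)$. Lemma 2 gives $S\subseteq R$, so we take $N=R$.

Suppose all penalties are cut-like. Let $r$ be the largest arity and $W$ the largest value in $\Gamma$. The total hyperedge cost has spread at most $W$ relative to $c=\mu$. By Lemma 2, $|S|\le k$ and $c(\partial S)\le k$. A vertex of $S$ therefore lies in at most $k$ cut hyperedges and at most $k^{r-1}$ hyperedges inside $S$. Hence $\operatorname{Vol}(S)\le3k^r$.

Apply Theorem 1 with $\alpha=W$, $F=k$ and $\nu=3k^r$. The trimmed set $S'$ contains $A$. It satisfies $f(S')\ge f(S)$, because non-seeds have nonpositive weight. Lemma 2 forces $S'=S$, so $S\subseteq N$.

In both cases, keep $N$ and the hyperedges that meet it. Give weight $-(k+1)$ to the vertices of these hyperedges that lie outside $N$. A set containing one of these vertices has negative density, and subsets of $N$ keep their densities. ∎

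Exhaustive search solves the reduced instance in $k^{O(k)}$ steps with no further probes. An approximation algorithm for ADS($\Gamma$) can be run instead, and it keeps its ratio.

### 5.2 Instances with a Degree Bound

**Theorem 4.** *Restrict ADS($\Gamma$) to hypergraphs of maximum degree at most $k$. Its deterministic and randomized probe complexities are both*

1. *$k^{O(1)}$, if every penalty is monotone or cut-like;*
2. *$k^{\Theta(\log k)}$, if no penalty is negative or gapped and at least one is delayed;*
3. *$2^{k^{\Theta(1)}}$, if no penalty is negative and at least one is gapped;*
4. *not bounded by any function of $k$, if some penalty is negative.*

*Proof.* The lower bounds are in Appendices B.2 and C. For the upper bounds, assume that no penalty is negative, and let $S$ be optimal.

*Case 3.* Join two vertices of $S$ when they share a hyperedge. Deleting a component with no seed would not decrease $f$, so by Lemma 2 there is no such component. Thus $S$ lies within distance $k$ of $R$. This ball and its incident hyperedges can be read with $k^{O(k)}$ probes.

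*Cases 1 and 2.* Put $c_e=\mu_e$ for cut-like hyperedges and $c_e=0$ for the others. Let $W$ be the largest value in $\Gamma$. Start from $X=R$ and repeat the following round:

- Form $X'$ by adding to $X$ all vertices of hyperedges that meet $X$.
- Apply Theorem 1 to the seed set $X'$, with $\alpha=W$, $F=k$ and $\nu=k(k+1)$.
- Replace $X$ by the output $N$.

Each round multiplies the volume by at most $k^{O(1)}$.

Call a delayed hyperedge *active* if it has positive cost under $S$. Let $\delta(X)$ be 1 plus the total multiplicity of active hyperedges that miss $X$. By Lemma 2, $1\le\delta(X)\le k+1$.

Suppose a round ends with $S\not\subseteq N$. Theorem 1 gives a set $S'\subsetneq S$ with $S\cap X'\subseteq S'\subseteq N$. Passing from $S$ to $S'$ does not decrease the vertex weight. It does not increase the total cost of the cut-like hyperedges, or the cost of any monotone hyperedge. By Lemma 2, the total cost of the delayed hyperedges must strictly increase. These fall into four groups.

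- Inactive hyperedges still cost zero, since their zeros form an interval starting at 0.
- Active hyperedges that meet $X$ lie inside $X'$, so they keep their cost.
- Active hyperedges that miss $N$ now cost zero, which saves at least $\delta(N)-1$.
- The other active hyperedges add at most $W(\delta(X)-\delta(N))$.

Therefore
$$\delta(N)-1<W(\delta(X)-\delta(N)).$$
In case 1 this reads $0<0$, so one round suffices. In case 2, integrality gives $\delta(N)\le\frac W{W+1}\delta(X)$. After $O(\log k)$ rounds, $X$ contains every optimal set and has volume $k^{O(\log k)}$. ∎

## 6 Conclusion

For cardinality-based anchored density objectives, strong locality is decided by the signs, zeros and monotonicity of the penalties. Submodularity is not needed for polynomial exploration. Our exponents are large, and we have not implemented the algorithm. It remains open to find the best constant in the exponent of Theorem 1, and to extend the classification to penalties that distinguish the positions within a hyperedge.

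## A Running Time of Algorithm 1

**One minimization.** We must minimize (1) over the supersets of a set $X$, which is $R$ or some $X_{t-1}$. By Lemma 3, $\operatorname{Vol}(X)\le M$ and the hyperedge terms at $X$ sum to at most $\Lambda$. We use the local flow argument of [9, 18, 20].

Represent a hyperedge $e$ by two auxiliary nodes $e^-$ and $e^+$, with an arc $e^-\to e^+$ of capacity $\lambda_ec_e$. For each $v\in e$, add arcs $v\to e^-$ and $e^+\to v$ of infinite capacity, and an arc $e^-\to v$ of capacity $\lambda_ec_e/r$. If $Y$ is the set of original vertices on the source side, the best placement of $e^-$ and $e^+$ costs $\lambda_ec_eh_e(Y)$. Merge $X$ into the source, and give each other vertex $v$ an arc to the sink of capacity $\sigma\operatorname{Vol}(\{v\})$.

Maintain an explored set $Z$, initially $X$. Build this network only for the hyperedges meeting $Z$, and find a minimum cut $Y$. If $Y\subseteq Z$, then $Y$ is globally optimal, because omitting hyperedges raises the value of no set and leaves the value of $Y$ unchanged. Otherwise add $Y$ to $Z$, extend the network, and continue augmenting the current flow along shortest paths.

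The sink arc of a vertex is saturated when that vertex enters $Z$, and augmentation never reduces the flow on a sink arc. The flow value is at most $\Lambda$. Hence $\operatorname{Vol}(Z\setminus X)\le\Lambda/\sigma\le M$ throughout. There are at most $M+1$ flow computations, on networks of size $O(rM)$.

**Finding $\theta_t$.** We use Dinkelbach's iteration [5], starting at $\theta=0$. Find a minimizer $Y$ of $\Phi^t_\theta$ over the supersets of $X_{t-1}$. If it is strictly better than $X_{t-1}$, raise $\theta$ until the two sets tie, and repeat. The tie occurs at or before $\theta_{t-1}$. When no better set exists, $\theta=\theta_t$. If $\theta_t>0$, the last improving set serves as $X_t$.

The slope of $\theta\mapsto\Phi^t_\theta(Y)$ strictly decreases from one improving set to the next. Indeed, the later set is no better at the earlier value of $\theta$ and is strictly better at the later value. Each slope, multiplied by $r$, is a positive integer at most $4r(F+1)M$. This bounds the number of iterations.

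**Total.** Algorithm 1 has at most $M$ rounds. Each $\theta_t$ is an integer combination of $\sigma,\theta_0,\dots,\theta_{t-1}$, divided by an integer at most $4r(F+1)M$. The same is true of the intermediate values of $\theta$. So all numbers have polynomial bit length. Since $r,F\le M$, the total time is polynomial in $M$. ∎

## B Lower Bounds for Theorems 2 and 3

When no penalty is negative, a *blocked* vertex means a non-seed of weight $-(k+1)$. Any set containing one has $f<0$, so such sets can be ignored. To *pad* a set is to complete it to a hyperedge of the required arity using new blocked vertices. Unspecified vertex weights are zero.

**Lemma 4.** *Consider input data for Problem 1 with $f(S)\le0$ for every $S\supseteq A$. Suppose there are $m$ non-seeds of weight $-P$, called targets, such that raising the weight of any one target to 0 creates a feasible set of density at least 1. Then an algorithm that is correct on these $m$ modified instances makes at least $2m/3-P$ probes.*

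*Proof.* In a modified instance $f\le P$. So every optimal set has at most $P$ vertices, and it contains the modified target.

Let the algorithm make at most $q$ probes, and fix its random bits. Run it on the unmodified data, stopping it if it attempts more than $q$ probes. This run reads the weights of at most $q$ targets. On the instance for any other target, the algorithm behaves identically, and its common output is correct for at most $P$ of these instances. For a uniformly random target, the success probability is therefore at most $(q+P)/m$. ∎

### B.1 Proof of Theorem 2

Take a complete $(r-1)$-ary tree of depth $d=\lfloor\frac12(\alpha-1)\ln k\rfloor$. Define
$$U_0=d+1,\qquad \mu_h=\Big\lceil \frac{U_{h-1}}{\alpha-1}\Big\rceil,\qquad U_h=U_{h-1}+\mu_h.$$
Each vertex of height $h\ge1$ forms a hyperedge with its children, with penalty $w$ and multiplicity $\mu_h$. The leaves are targets of weight $-U_0$. The root is the only seed, is an anchor, and has weight $U_d$.

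The recurrence gives $U_h+\alpha-1\le\frac\alpha{\alpha-1}(U_{h-1}+\alpha-1)$. Hence $U_d\le(d+\alpha)\sqrt k\le k-2$ for large $k$, and $k$ is a valid parameter.

We show by induction on $h$ that a set containing a vertex of height $h$ pays at least $U_h$ in its subtree, counting both hyperedges and leaf weights. This is clear for $h=0$. If the set contains no child of the vertex, it pays $\alpha\mu_h\ge U_h$. Otherwise it pays at least $\mu_h+U_{h-1}=U_h$. Thus $f\le0$.

A path from the root to a leaf has $f=0$ and $d+1$ vertices. Lemma 4 applies with $P=d+1$ and $m=(r-1)^d=\Omega(k^\gamma)$. This proves the probe bound.

For the first assertion take $c=\mu$. A path $S$ from the root to a leaf has volume at most $3(d+1)$, and $\operatorname{cut}(S)=c(\partial S)=U_d-U_0$. Any subset of $S$ that contains the root but not the leaf has cut value at least $U_d$. So $N$ must contain every leaf. ∎

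### B.2 Counterexamples to Strong Locality

If part 1 of Theorem 3 does not apply, then one of the following two cases holds.

**Some penalty $w$ is negative.** Let $s$ be its arity, let $i$ be the least index with $w(i)<0$, and put $P=s\max|w|$. Take one isolated seed, no anchors, and $m$ disjoint hyperedges with penalty $w$ and multiplicity $s$. In each hyperedge, give $i-1$ vertices weight 0 and the others weight $-P$. One of the latter is a target.

Then $f\le0$. Raising a target to weight 0 creates a set of density at least $s/i\ge1$. Lemma 4 applies with $k=1$ and arbitrarily large $m$. All degrees are at most 1, so this also proves case 4 of Theorem 4.

**No penalty is negative, some $w$ is not monotone, and some $w'$ is not cut-like.** Choose $i\ge1$ with $w(i)>w(i+1)$. Choose $a$ with $w'(a)>0$, and choose $b$ strictly between 0 and the arity of $w'$ with $w'(b)=0$.

Let $A=R$ consist of $i$ vertices. Let $G$ be a grid of non-seeds with $a$ rows and $b$ columns. For each $v\in G$, pad $A\cup\{v\}$ to a hyperedge with penalty $w$ and multiplicity 2. Choose nonnegative anchor weights so that $f(A)=|A|$. The parameter $k$ then depends only on $\Gamma$.

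Now add $m$ *slots*. In the instance $I_0$, each slot consists of a padded copy of every row of $G$, with penalty $w'$ and multiplicity $k+1$. The instance $I_t$ is the same, except that slot $t$ uses the columns in place of the rows. Each vertex of $G$ lies in one hyperedge per slot, and these are listed in slot order. Padding vertices take their names from a range reserved for their slot. Thus any probe distinguishes $I_0$ from at most one $I_t$.

All these instances satisfy the promise, since $A$ has density 1. Put $g=2(w(i)-w(i+1))\ge2$. In $I_0$, a set $A\cup G'$ with $G'\subseteq G$ has density at most
$$\frac{i+g|G'|}{i+|G'|}.$$
This bound is strictly increasing in $|G'|$, and it is attained at $G'=G$ because $w'(b)=0$. Hence $A\cup G$ is the unique optimum of $I_0$. In each $I_t$ this set has negative density, because $w'(a)>0$.

Suppose an algorithm makes at most $q$ probes. For some $t$, its run on $I_0$ makes a probe distinguishing $I_t$ with probability at most $q/m$. On $I_t$ it then outputs $A\cup G$ with probability at least $2/3-q/m$. Correctness requires $q\ge m/3$, and $m$ is arbitrary. ∎

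## C Lower Bounds for Theorem 4

Let $w$ be delayed or gapped. Let $j$ be the largest index with $w(0)=\dots=w(j)=0$. All hyperedges in this appendix have penalty $w$.

### C.1 Gapped Penalties with $j=0$

Let $b$ be the least positive zero of $w$. Then $b\ge2$, and $b$ is less than the arity because $w$ is not cut-like.

Take a complete binary tree of depth $d$, and replace each tree node by a bundle of $b$ vertices. Pad each bundle to a hyperedge. For each internal node, also pad a set consisting of $b-1$ vertices of its bundle and one vertex from the bundle of each child. All multiplicities are $P=b(d+1)$. The root bundle is $A=R$, with nonnegative weights summing to $P$. One vertex in each leaf bundle is a target of weight $-P$.

Consider a set $S\supseteq A$ with no blocked vertex. If it pays for any hyperedge, then $f(S)\le0$. Otherwise it is a union of bundles and contains a child of each internal node that it contains. It therefore contains a target, and again $f(S)\le0$.

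The bundles along a path from the root to a leaf have $P$ vertices and $f=0$. Lemma 4 applies with $m=2^d$ and $k=O(d)$, and gives $2^{\Omega(k)}$ probes.

### C.2 Circuits

In the remaining cases $j\ge1$. The idea is that the seeds choose an address, and layers of hyperedges carry it to a target. Hyperedges that do not match the address cost nothing.

Choose indices $j<a<b$ such that $w(b)<w(i)$ for $a\le i<b$, as follows.

- If $w$ is delayed, choose $a$ with $w(a)>w(a+1)$ and let $b=a+1$.
- If $w$ is gapped, let $a=j+1$ and let $b$ be the next zero of $w$.

A *circuit* on a finite set $\Omega$ has nodes in layers $0,\dots,d$. Each node is labeled by a nonempty subset of $\Omega$, and it *holds* at the elements of its label. We require four properties.

- **(C1)** There are $q$ functions on $\Omega$, and layer 0 has one node for each nonempty level set of each function. If one node is chosen for each function and their labels pairwise intersect, then they all hold at a common $\omega$.
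- **(C2)** Each node in layer $t\ge1$ has $a$ distinct *inputs* in layer $t-1$. Wherever the node holds, all its inputs hold. Elsewhere, at most $j$ of them hold.
- **(C3)** The number of nodes of each layer that hold at $\omega$ does not depend on $\omega$. For each $\omega$, some node of layer $d$ has label $\{\omega\}$.
- **(C4)** Either $w(b)=0$, or for every $\omega$, each node holding at $\omega$ is an input to at most one node holding at $\omega$.

Let $z\ge2$ bound the size of layer 0, the number of nodes to which any node is an input, and the total number of nodes holding at any $\omega$.

**Lemma 5.** *A circuit yields instances with parameter and maximum degree at most $k=(z(1+w(b))^d)^{O(1)}$ that require at least $2|\Omega|/3-k$ probes.*

*Proof.* **Vertices.** Create a vertex for each node, and $j$ anchors. The seeds are the anchors and layer 0. Give each node outside layer 0 its own $b-a-1$ companion vertices. Let $S_\omega$ consist of the anchors, the nodes holding at $\omega$, and their companions. By (C3), $P=|S_\omega|$ does not depend on $\omega$. For each $\omega$, make one node of layer $d$ with label $\{\omega\}$ a target of weight $-P$.

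**Gates.** The *gate* of a node in layer $t\ge1$ is obtained by padding the $b$ vertices consisting of the node, its companions and its inputs. Its multiplicity is $\mu_t=P(1+w(b))^{d-t}$. These numbers satisfy
$$\mu_t=P+w(b)\sum_{s=t+1}^d\mu_s.\tag{4}$$
By (C2), $S_\omega$ pays $\mu_tw(b)$ for the gate of a node holding at $\omega$, and nothing for other gates. Let $Q$ be its total payment for gates and targets. By (C3), $Q$ does not depend on $\omega$.

**Seeds.** Give every node of layer 0 weight $Q$, and give one anchor weight $-Q(q-1)$. Two nodes of layer 0 *conflict* if their labels are disjoint. For each conflict, pad the two nodes together with the other $j-1$ anchors to a hyperedge of multiplicity $2Q$. This hyperedge costs at least $2Q$ if both nodes are chosen, and nothing otherwise.

We have $f(S_\omega)=0$. The degrees, the seed volume and the total positive seed weight are all polynomial in $z$ and $(1+w(b))^d$. By Lemma 4, it remains to show that $f(S)\le0$ for every $S\supseteq A$ with no blocked vertex.

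**Inconsistent seeds.** A conflict-free subset of layer 0 has at most one node per function. So if $S$ contains $u$ conflicts, it has at most $q+u$ nodes in layer 0. The seed weights minus the conflict costs are therefore at most zero, unless $S$ has no conflict and exactly $q$ nodes in layer 0. In that case the difference equals $Q$, and by (C1), $S$ agrees with some $S_\omega$ on the seeds.

**Consistent seeds.** We show that such an $S$ pays at least $Q$ for gates and targets. All these payments are nonnegative, so it suffices to count the target of $\omega$ and the gates of nodes holding at $\omega$. Compared with $S_\omega$, a gate of this kind in layer $t$ is in one of three states.

- It is *complete* if $S$ contains its $b$ unblocked vertices. Its cost is unchanged.
- It is *broken* if $S$ contains its inputs but it is not complete. By the choice of $a$ and $b$, it costs at least $\mu_t$ more.
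- It is *starved* if $S$ misses an input. It costs at most $\mu_tw(b)$ less.

Omitting the target saves $P$.

If a node holding at $\omega$ is missing from $S$, then it is not in layer 0, and its gate is broken or starved. So from any starved gate, and from a missing target, we can follow missing nodes down the layers until we reach a broken gate. Charge the saving to that gate. By (C4), a broken gate in layer $t$ is charged at most $P+w(b)\sum_{s>t}\mu_s$. By (4), its extra cost covers this charge. Hence $S$ pays at least $Q$. ∎

### C.3 Gapped Penalties with $j\ge1$

Let $\Omega=\{0,1\}^d$, and set $\omega_{d+1}=0$. For $x\in\{0,1\}^t$, $t<s\le d+1$ and $y\in\{0,1\}$, layer $t$ has $j$ copies of a node $(x,s,y)$ with label
$$\{\omega:\ (\omega_1,\dots,\omega_t)=x,\ \omega_s=y\}.$$
Nodes with empty labels are omitted.

Let $x^-$ be $x$ without its last entry. For $t\ge1$, the inputs of $(x,s,y)$ are all $j$ copies of $(x^-,t,x_t)$ and one copy of $(x^-,s,y)$. A node holds exactly when all of its $a=j+1$ inputs hold, which gives (C2).

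Property (C1) holds with $j$ copies of each coordinate function. Property (C3) is immediate, and (C4) holds because $w(b)=0$. Since $z=O(d^2)$, Lemma 5 gives $k=d^{O(1)}$ and a lower bound of $\frac23 2^d-k=2^{k^{\Omega(1)}}$.

### C.4 Delayed Penalties

Now a gate may need many more than $j$ inputs, and partial matches must still be free. We arrange that any two inputs of a node imply all the others.

For large $d$, choose a prime $K\ge a$ with $2^d\le K\le2^{d+1}$, and let $\Omega=\mathbb F_K^d$. For $x\in\mathbb F_K^t$, $m=(m_{t+1},\dots,m_d)\in\{0,\dots,a-1\}^{d-t}$ and $y\in\mathbb F_K$, layer $t$ has a node $(x,m,y)$ with label
$$\Big\{\omega:\ (\omega_1,\dots,\omega_t)=x,\ \sum_{s>t}m_s\omega_s=y\Big\}.$$
Again, nodes with empty labels are omitted. For $t\ge1$, the inputs of this node are
$$\big(x^-,\,(u,m),\,y+ux_t\big),\qquad u=0,\dots,a-1.$$

If the node holds, so do all its inputs. If two inputs hold, subtracting their equations gives $\omega_t=x_t$, and then the node holds. Since $j\ge1$, this proves (C2). At each $\omega$, exactly one node holds for each layer and each vector $m$. This gives (C3) and (C4).

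The nodes of layer 0 defined so far are the level sets of the linear forms $\ell_m(\omega)=\sum_sm_s\omega_s$. To obtain (C1), add the level sets of all pairs $(\ell_m,\ell_{m'})$ to layer 0. These new nodes are inputs to no node, so (C2)–(C4) still hold.

Suppose we choose pairwise compatible values for all these functions, with value $y_m$ for $\ell_m$. The value of the pair $(\ell_m,\ell_{m'})$ must be $(y_m,y_{m'})$. Its compatibility with $\ell_{m+m'}$ gives $y_{m+m'}=y_m+y_{m'}$ whenever $m+m'\in\{0,\dots,a-1\}^d$. Since $a\ge2$, the unit vectors are among the $m$. Let $\omega$ be the vector of values chosen for them. By induction $y_m=\ell_m(\omega)$ for every $m$, which proves (C1).

Here $z=O(K^2a^{2d})=2^{O(d)}$. Lemma 5 gives $k=2^{O(d)}$, while $|\Omega|\ge2^{d^2}$. The lower bound is therefore $k^{\Omega(\log k)}$.

In Problem 1, $k$ is only an upper bound on the seed data. So in each construction, taking the largest admissible $d$ gives the stated bound for every sufficiently large $k$. This completes the proof of Theorem 4. ∎
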